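# A Sublinear-Time Approximation Scheme for the Distance to Convexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance of a black-and-white image to convexity is the smallest fraction of the image that has to be recolored to make the black object convex. We show that, for every fixed dimension $d$ and every fixed $\eta>0$, this distance $\Delta$ can be estimated within $\eta\cdot\max(\Delta,\epsilon)$ with $O(1/\epsilon)$ adaptive queries and in $O(1/\epsilon)$ time. The result holds for measurable subsets of $[0,1]^d$, and for pixel images whose side length is at least a large constant times $1/\epsilon$. The hidden constants depend on $d$ and $\eta$ and are very large.

Consequently, distinguishing distance at most $\epsilon$ from distance at least $(1+\eta)\epsilon$ has query and time complexity $\Theta(1/\epsilon)$. In the plane, earlier algorithms for this task used $\tilde O(\epsilon^{-2})$ samples at best and $\tilde O(\epsilon^{-5})$ time at best. In higher dimensions, the exponent grew with $d$.

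Earlier tolerant testers learn the object, and ours does not. We prove that the distance to convexity is, up to a factor $1\pm\eta$, a sum of local terms. The regions on which these terms are measured follow the shape of the unknown nearest convex set, and they can be found despite adversarial noise.

## 1 Introduction

A picture of a convex object is rarely an exactly convex image. A useful test should therefore accept images that are close to convex and reject those that are noticeably farther. This is *tolerant testing*, defined by Parnas, Ron and Rubinfeld [PRR06]. Property testing of images was introduced by Raskhodnikova [Ras03], and its tolerant version was studied systematically by Berman, Murzabulatov and Raskhodnikova [BMR22].

That work uses two different methods. For connectedness, it cuts the image along a grid and averages the costs of repairing a few random squares. For convexity, it learns a nearly optimal polygon by dynamic programming. Later tolerant testers of convexity [HY22, EGR25] also approximate the whole object. This approach has an inherent cost. The unit cube contains $2^{\Omega(\epsilon^{-(d-1)/2})}$ convex sets that are pairwise $\epsilon$-apart [Dud74], so learning takes $\Omega(\epsilon^{-(d-1)/2})$ queries even without noise.

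It is natural to ask whether the distance to convexity, too, can be read off from a few small pieces of the image. A fixed grid does not work, because an image can be convex in almost every square and still be far from convex. We show that pieces of the right shape do work.

**Our results.** Let $\operatorname{dist}(A)$ denote the distance of $A$ to convexity.

**Theorem 1.1.** *For every $d\ge2$ and $\eta\in(0,1)$, there are a constant $C_{d,\eta}$ and an adaptive algorithm with the following guarantee. Given $\epsilon\in(0,1)$ and query access to a measurable set $A\subseteq[0,1]^d$, it uses at most $C_{d,\eta}/\epsilon$ queries and time, and outputs a number $\hat\Delta$ such that, with probability at least $2/3$,*
$$|\hat\Delta-\operatorname{dist}(A)|\le\eta\cdot\max(\operatorname{dist}(A),\epsilon).$$
*The same holds for $d$-dimensional pixel images of side length $n\ge C_{d,\eta}/\epsilon$.*

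**Corollary 1.2.** *Fix $d\ge 2$ and $\eta>0$. For $0<(1+\eta)\epsilon_1\le\epsilon_2\le1/8$, the query and time complexity of $(\epsilon_1,\epsilon_2)$-tolerant testing of convexity of subsets of $[0,1]^d$ is $\Theta(1/\epsilon_2)$.*

| Source | Dimension | Queries | Time | Access to input |
|---|---|---|---|---|
| [BMR22] | 2 | $O(\epsilon^{-2}\log\frac1\epsilon)$ | $O(\epsilon^{-8})$ | uniform samples |
| [EGR25] | 2 | $\tilde O(\epsilon^{-2.5})$ | $\tilde O(\epsilon^{-5})$ | uniform samples |
| [HY22] | fixed $d$ | $O(\epsilon^{-d-2})$ | – | uniform samples |
| This paper | fixed $d$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ | adaptive queries |

*Table 1: Distinguishing distance at most $\epsilon$ from distance at least $(1+\eta)\epsilon$, for fixed $\eta$.*

The earlier algorithms need only samples, and they achieve additive error $\epsilon$ even when the distance is large. Neither feature is compatible with complexity $O(1/\epsilon)$. Already in the plane, additive error $\epsilon$ requires $\Omega(\epsilon^{-2})$ queries [BMR22], and testing from uniform samples requires $\Omega(\epsilon^{-5/4})$ of them [BMR19].

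The proof has three parts. Let $K$ be a convex set nearest to $A$.

1. *Locality.* We cut a neighborhood of $\partial K$ into pieces shaped like Macbeath regions, which are long in the directions where $K$ is flat. Their thickness adapts to the noise. Convex sets chosen separately on the pieces can be glued into one convex set, at a cost proportional to the volume near the seams. Since $K$ is optimal, optimizing each piece separately cannot do much better than $K$.
2. *Consistent cutting.* The algorithm does not know $K$. We use a random partition of the space of all ellipsoids, drawn independently of the input. It plays the role that the grid plays for connectedness.
3. *Tracking.* Given a point, the algorithm approaches the boundary along the ray through that point and maintains an ellipsoid of the right shape. It stops when the color of the point is clear or when the image becomes visibly nonconvex. For a random point, this takes constant expected time.

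**Comparison to other related work.** Non-tolerant testing of convexity in the plane takes $O(1/\epsilon)$ adaptive queries [BMR19]. Rademacher and Vempala [RV04] gave a tester with complexity $\mathrm{poly}(d)(c/\epsilon)^d$ in a model with relative error. Chen et al. [CDNSW24] proved lower bounds for Gaussian space with constant $\epsilon$ and growing dimension, a regime we do not address.

Several ideas come from earlier work. Comparing the distance with a sum of local repair costs follows the connectedness algorithm of [BMR22]. Macbeath regions [Mac52] are a standard tool for covering the boundary of a convex body [ELR70, BL88], and Lemma 3.1 consists of variants of their known properties. Descending along a ray through a hierarchy of Macbeath ellipsoids is due to Arya, da Fonseca and Mount [AFM17], who work with a known convex body. Our partition uses the shifting technique [HM85, Bak94], and we use it as one uses a partition oracle [HKNO09]. The gluing lemma is a quantitative relative of the Tietze–Nakajima theorem, which says that closed, connected, locally convex sets are convex.

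**Open questions.** Our proof gives an enormous value of $C_{d,\eta}$. Can the query complexity be made $\mathrm{poly}(1/\eta)/\epsilon$ for fixed $d$? How many rounds of adaptivity are needed?

**Organization.** Section 2 gives definitions. Section 3 develops the geometric tools, and Section 4 proves that the distance is local. Section 5 presents the algorithm and proves Theorem 1.1 and Corollary 1.2.

## 2 Definitions and Notation

We write $|S|$ for the volume of a set, $|x|$ for the Euclidean length of a vector, and $B$ for the unit ball. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. Other dependence is indicated.

**Image representation.** A continuous image is a measurable set $A\subseteq[0,1]^d$. Its points are black, and all other points of $\mathbb R^d$ are white. A pixel image colors the $n^d$ cells of a grid in $[0,1]^d$. It is convex if every cell center in the convex hull of the black centers is black.

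**Distance to convexity.** For a measurable set $T$, let
$$\operatorname{opt}(T)=\inf_{L\text{ convex}}|(A\triangle L)\cap T|,\qquad \operatorname{dist}(A)=\operatorname{opt}(\mathbb R^d).$$
The latter infimum is attained by a subset of the cube, by the Blaschke selection theorem. For a pixel image, the distance is the least fraction of pixels on which it differs from a convex pixel image.

**Computational tasks and access to the input.** An $(\epsilon_1,\epsilon_2)$-tolerant tester accepts if the distance is at most $\epsilon_1$ and rejects if it is at least $\epsilon_2$, in each case with probability at least $2/3$. A query returns the color of a chosen point. Queries, uniform random reals, and arithmetic operations (including floor and square root) take unit time.

We use the standard fact that at most $Cn^{d-1}$ cells of the grid meet both a given convex set and its complement. It has two consequences.

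**Remark 2.1.** The distance of a pixel image differs by at most $C/n$ from the distance of the union of its black cells. So it suffices to prove Theorem 1.1 for continuous images.

**Remark 2.2.** Convex hulls of sets of cells form a finite family of *reference polytopes* that approximates every convex set within $C/n$ on the cube. An affine map carries this family to any ellipsoid $W$. Suppose that we can test membership in a set $T\subseteq W$. Then $O_\beta(\log(2/\zeta))$ random points of $W$ give, with probability $1-\zeta$, an estimate of $\operatorname{opt}(T)$ within $\beta|W|$, and a polytope whose error on $T$ is at most $\operatorname{opt}(T)+\beta|W|$.

**The normalized setting.** Until Section 5.3, we work after an affine change of coordinates. The set $K$ is a compact convex set nearest to $A$, and
$$B\subseteq K\subseteq\kappa B,\qquad \kappa=\kappa(d)\ge1.$$
The *noise* is $N=A\triangle K$, and $\nu=|N|$. **We always assume that $\nu$ is below a positive constant that depends on $d$ and on the parameters of the statement at hand.** Section 5.3 reduces the general case to this one.

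Let $g(x)=\min\{r\ge0:x\in rK\}$. This function is convex and 1-Lipschitz. The *height* of $x$ is $e(x)=g(x)-1$, and its *projection* is $\pi x=x/g(x)$. We identify a point $p\in\partial K$ with the ray from the origin through it, and say that $x$ lies *over* $\pi x$.

Let $\mu$ be the measure on $\partial K$ for which the volume element at $x=rp$ is $d\,r^{d-1}\,\mathrm dr\,\mathrm d\mu(p)$. Integrals over $\partial K$ are taken with respect to $\mu$. For $f:\partial K\to[0,1]$, the shell $\{x:|e(x)|\le f(\pi x)\}$ has volume at most $C\int f$.

The *levels* are the numbers $t_02^{-j}$ for $j\ge0$, where $t_0=t_0(d)$ is a small power of two. All parameters named $R$ or $\rho$, with or without decorations, are powers of two and at least 2.

## 3 Geometry Near the Boundary of a Convex Set

### 3.1 Macbeath regions

**Definition 3.1.** For $p\in\partial K$ and $t>0$, let
$$M(p,t)=\{w: e(p+w)\le t\text{ and }e(p-w)\le t\}.$$
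This is a symmetric convex body. Let $\|\cdot\|_{p,t}$ be the norm with this unit ball, and let $v(p,t)=|M(p,t)|$. For $q\in\partial K$, define
$$F_t(p,q)=1+\|q-p\|_{p,t},\qquad D_t(p,q)=\max\{F_t(p,q),F_t(q,p)\}.$$
The *$R$-neighborhood* of $p$ at scale $t$ is
$$V_R(p,t)=\{x\ne0: D_t(p,\pi x)\le R,\ |e(x)|\le Rt\}.$$

**Lemma 3.1.** *Let $p,q,r\in\partial K$, $t>0$, $\lambda\ge1$ and $y\ne0$.*

- *(a) $tB\subseteq M(p,t)\subseteq M(p,\lambda t)\subseteq\lambda M(p,t)$. Hence $F_{\lambda t}\le F_t\le\lambda F_{\lambda t}$, and $V_R(p,t)$ grows with $R$ and $t$.*
- *(b) $e(p+w)\ge-t\|w\|_{p,t}$ for all $w$. If $\|w\|_{p,t}\le1$, then also $e(p+w)\le t\|w\|_{p,t}$.*
- *(c) $M(q,t)\subseteq F_t(p,q)M(p,t)$ and $F_t(p,r)\le F_t(p,q)F_t(q,r)$. If $\|q-p\|_{p,t}\le1/2$, then $D_t(p,q)\le2$.*
- *(d) $\|y-\pi y\|_{p,t}\le\kappa|e(y)|/t$. Hence $p+\frac1{4\kappa}M(p,t)\subseteq V_2(p,t)$.*
- *(e) If $0<\beta\le1$, $|e(y)|\le t$ and $e(y+\beta(y-p))\le t$, then $F_t(\pi y,p)\le4\kappa/\beta$.*
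- *(f) Let $t\le1/2$. The rays that meet $p+\lambda M(p,t)$ at a point with $g\ge1/2$ have measure at most $C\lambda^dv(p,t)/t$. The rays $q$ with $D_t(p,q)\le2$ have measure at least $c\,v(p,t)/t$.*

*Proof.* Parts (a) and (b) hold because $e$ is convex and 1-Lipschitz, and $e(p)=0$.

(c) Let $\ell=\|q-p\|_{p,t}>0$. The point $p'=p-(q-p)/\ell$ lies in $(1+t)K$. For $w\in M(q,t)$, so do the points
$$p\pm \frac w{1+\ell}=\frac{q\pm w+\ell p'}{1+\ell}.$$
This proves the inclusion, and the triangle inequality then gives the product bound. If $\ell\le1/2$, then $\frac12M(p,t)\subseteq M(q,t)$, so $\|p-q\|_{q,t}\le1$.

(d) We have $|y-\pi y|\le\kappa|e(y)|$. Now use (a), and then (b) and (c).

(e) Let $q=\pi y$. Since $|q-y|\le\kappa t$, we have $e(q+\beta(q-p))\le3\kappa t$. Also, $q-\beta(q-p)\in K$. Thus $\beta(q-p)\in3\kappa M(q,t)$.

(f) If $y\in p+\lambda M(p,t)$, then the segment from $y$ to $(1+t)y$ lies in $p+(2\lambda+\kappa)M(p,t)$. Integrating over rays gives the first bound. The second follows by comparing volumes in the inclusion in (d). ∎

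### 3.2 Depth functions

For each ray, we record the coarsest scale at which noise is noticeable, and the coarsest scale at which the image is noticeably nonconvex.

**Definition 3.2.** For a measurable set $S$, let $h_R^S(p)$ be the largest level $t$ such that
$$|S\cap V_R(p,t)|\ge v(p,t)/R,$$
or $0$ if there is no such level. The *noise depth* is $h_R=h_R^N$. The *violation depth* $u_R(p)$ is defined in the same way, with $\operatorname{opt}(V_R(p,t))$ on the left-hand side. Let
$$N_R=\{x\in N:|e(x)|\le h_R(\pi x)\}.$$

The functions $h_R,u_R$ and the set $N_R$ grow with $R$. Since $v(p,t)\ge ct^d$, we have $h_R^S\le C(R|S|)^{1/d}$. Also, $u_R\le h_R$. Thus, for fixed $R$, our assumption on $\nu$ makes both depths as small as we wish.

**Lemma 3.2 (Spreading).** *Let $f$ stand for $h$ or $u$, let $\lambda\ge1$ be a power of two, and let $R'=R\lambda^{2d}$. If $f_R(p)\ge t>0$ and $D_t(p,q)\le\lambda$, then $f_{R'}(q)\ge f_R(p)$. If also $\lambda f_R(p)\le t_0$, then $f_{R'}(q)\ge\lambda f_R(p)$.*

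*Proof.* Let $s=f_R(p)$ and $s'\in\{s,\lambda s\}$. By Lemma 3.1(a,c), we have $V_R(p,s)\subseteq V_{R'}(q,s')$ and $v(q,s')\le\lambda^{2d}v(p,s)$. ∎

The next lemma is a maximal inequality, proved by the usual Vitali covering argument. Neither it nor Lemma 3.2 uses the smallness of $\nu$.

**Lemma 3.3.** *Let $|S|<\infty$, $h=h_R^S$, and $\Pi\subseteq\partial K$. There are points $p_i\in\Pi$ with $t_i=h(p_i)>0$ such that the sets $V_i=V_R(p_i,t_i)$ are disjoint, and every $p\in\Pi$ with $h(p)>0$ satisfies $h(p)\le t_i$ and $D_{t_i}(p_i,p)\le R^2$ for some $i$. Consequently,*
$$\int_\Pi h\le CR^{2d}\sum_iv(p_i,t_i)\le CR^{2d+1}\Big|S\cap\bigcup_iV_i\Big|.$$
*In particular, $\int h_R\le CR^{2d+1}\nu$.*

*Proof.* Go through the levels in decreasing order. At level $t$, keep adding points $p\in\Pi$ with $h(p)=t$ whose neighborhoods miss those already chosen. Each such neighborhood contains volume at least $ct^d/R$ of $S$, so each level contributes finitely many points.

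In the end, every $V_R(p,h(p))$ meets some $V_i$ with $t_i\ge h(p)$. This gives $D_{t_i}(p_i,p)\le R^2$. The integral is then bounded by Lemma 3.1(f). ∎

### 3.3 Tame functions

Depth functions can jump. For gluing, we need majorants that vary slowly.

**Definition 3.3.** Let $a=d+1$. A bounded function $\delta:\partial K\to(0,\infty)$ is *tame* if
$$\delta(q)\ge\delta(p)\,F_{\delta(p)}(p,q)^{-a}\qquad\text{for all }p,q\in\partial K.$$
Given such a function, let $\Gamma(p)=\{q:D_{\delta(p)}(p,q)\le2\}$, and let $\Sigma^+=\bigcup_{p\in\Sigma}\Gamma(p)$ for $\Sigma\subseteq\partial K$.

Since $F_t(p,q)\le1+|p-q|/t$, a tame function is bounded away from zero and continuous. Since $F_t$ is nonincreasing in $t$, it satisfies
$$\delta(p)\ge s\ \Longrightarrow\ \delta(q)\ge sF_s(p,q)^{-a},\tag{1}$$
$$D_{\delta(p)}(p,q)\le\lambda\ \Longrightarrow\ \lambda^{-a}\delta(p)\le\delta(q)\le\lambda^a\delta(p).\tag{2}$$

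**Lemma 3.4.** *Let $\nu>0$ and $|S|\le2\nu$. There is a tame $\delta\ge h_R^S$ with $\int\delta=O_R(\nu)$ and $\sup\delta=O_R(\nu^{1/d})$.*

*Proof.* Write $h=h_R^S$ and set
$$\delta(q)=\max\Big\{\nu,\ \sup_{p:\,h(p)>0}h(p)F_{h(p)}(p,q)^{-a}\Big\}.$$
To check tameness at $p$, we may assume $\delta(p)>\nu$. Take $p_0$ with $s=h(p_0)>0$, and let $s'=sF_s(p_0,p)^{-a}\le s$. By Lemma 3.1(a,c),
$$\delta(q)\ge sF_s(p_0,q)^{-a}\ge s'F_{s'}(p,q)^{-a}.$$
Now let $s'$ tend to $\delta(p)$.

Take the points $p_i$ from Lemma 3.3 with $\Pi=\partial K$. Every term of the supremum is at most $R^{2a}t_iF_{t_i}(p_i,q)^{-a}$ for some $i$. Grouping the rays $q$ by the dyadic range of $F_{t_i}(p_i,q)$ and using Lemma 3.1(f), we get
$$\int t_iF_{t_i}(p_i,q)^{-a}\le C\sum_{k\ge0}2^{(d-a)k}\,v(p_i,t_i)\le Cv(p_i,t_i).$$
Finally, $\sum_iv(p_i,t_i)\le2R\nu$. ∎

**Lemma 3.5.** *Let $\delta\le1/2$ be tame and $\Sigma\subseteq\partial K$. There are finitely many points $p_i\in\Sigma$, with $t_i=\delta(p_i)$, such that $\sum_iv(p_i,t_i)\le C\int_{\Sigma^+}\delta$ and every $p\in\Sigma$ satisfies $\delta(p)\le Ct_i$ and $D_{t_i}(p_i,p)\le C$ for some $i$.*

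*Proof.* Take a maximal family of disjoint sets $\Gamma(p_i)$ with $p_i\in\Sigma$. By Lemma 3.1(f) and (2), the family is finite and $v(p_i,t_i)\le C\int_{\Gamma(p_i)}\delta$. For $p\in\Sigma$, the set $\Gamma(p)$ meets some $\Gamma(p_i)$. Apply (2) and Lemma 3.1(a,c) at a common point. ∎

## 4 Locality of the Distance to Convexity

### 4.1 Gluing convex patches

**Lemma 4.1 (Gluing).** *Let $b=256\kappa^2$, and let $\delta$ be tame with $\sup\delta$ below a small constant. Let $U_0,\dots,U_m$ be disjoint relatively open subsets of $\partial K$, and let the seam $\Sigma$ be the rest of $\partial K$. Let $g_i:\mathbb R^d\to[0,\infty]$ be convex and positively homogeneous, with*
$$|g_i(y)-g(y)|\le b\,\delta(p)\quad\text{whenever }p\in\overline{U_i}\text{ and }\|y-p\|_{p,\delta(p)}\le1/b.\tag{3}$$
*Let $H$ coincide with $\{g_i\le1\}$ over $U_i$ and with $K$ over $\Sigma$. Then some convex set $K'$ satisfies $|K'\triangle H|\le C\int_{\Sigma^+}\delta$.*

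*Proof.* We push the boundary inward along the seam, remove a neighborhood of the seam, and show that the convex hull of what remains stays in $H$.

Let $\Lambda\ge2b$ be a constant chosen below. Define $f(0)=0$ and
$$f(x)=\begin{cases}g_i(x)&\text{if }\pi x\in U_i,\\(1+\Lambda\delta(\pi x))\,g(x)&\text{if }\pi x\in\Sigma.\end{cases}$$
Then $\{f\le1\}\subseteq H$ and
$$(1-b\delta(\pi x))\,g(x)\le f(x)\le(1+\Lambda\delta(\pi x))\,g(x).$$
The function $f$ is continuous over each $U_i$, and over $\Sigma$ it equals the continuous upper bound. So it is upper semicontinuous.

**Claim 4.2.** *Let $p=\pi z$ and $|e(z)|\le\lambda\delta(p)$, where $\lambda\ge1$. If $f\le1$ on the segment $[z-w,z+w]$, then $\|w\|_{p,\delta(p)}\le C\lambda$, with $C$ independent of $\Lambda$.*

*Proof.* Choose $r\in[-1,1]$ that maximizes $E=e(z+rw)(1-|r|)^a$. We show that $E\le C\lambda\delta(p)$.

Assume $E>\lambda\delta(p)$. Put $y=z+rw$, $s=e(y)\ge E$, and $\beta=(1-|r|)/2$. Since $1-|r|(1+\beta)\ge\beta$, maximality gives
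$$e(y+\beta(y-z))\le E/\beta^a=2^as.$$
Also $|z-p|\le\kappa s$, so $e(y+\beta(y-p))\le Cs$. By Lemma 3.1(e,a), we get $F_{s/2b}(\pi y,p)\le C/\beta$. On the other hand, $f(y)\le1$ implies $\delta(\pi y)\ge s/2b$. By (1), $\delta(p)\ge cs\beta^a\ge cE$, as required.

It follows that $e(z\pm w/2)\le2^aE\le C\lambda\delta(p)$. Hence $e(p\pm w/2)\le C\lambda\delta(p)$, and Lemma 3.1(a) completes the proof. ∎

**Claim 4.3.** *There is a constant $C_1$ with the following property. Suppose $f(z)=1$ and $f\le1$ on the segment from $z-(x-z)/d$ to $x$. Then either $f(x)\ge1$, or some $q\in\Sigma$ satisfies*
$$\|x-q\|_{q,\delta(q)}\le C_1\quad\text{and}\quad f(x)\ge1-C_1\delta(q).$$

*Proof.* Let $p=\pi z$ and $t=\delta(p)$. Then $|e(z)|\le\lambda t$, where $\lambda=2b$ if $p\notin\Sigma$ and $\lambda=\Lambda$ otherwise. By Claim 4.2 and Lemma 3.1(b,d), every $y\in[z,x]$ satisfies $\|y-p\|_{p,t}\le C\lambda$ and $e(y)\ge-C\lambda t$. In particular, $y\neq0$.

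If such a point $y$ lies over $\Sigma$, then $e(y)\le0$. Hence $F_t(p,\pi y)\le C\lambda$, and
$$|e(y)|\le C\lambda t,\qquad\delta(\pi y)\ge(C\lambda)^{-a}\,t.\tag{4}$$

*Case 1: $p\in U_i$.* The constants in (4) do not depend on $\Lambda$. A point $y\in[z,x]$ over $\Sigma$ would satisfy $f(y)\ge(1-Ct)(1+c\Lambda t)$. We fix $\Lambda$ so large that this exceeds 1. Thus the segment $[z,x]$ avoids the seam and, being connected, lies over $U_i$. Along its line, the convex function $g_i$ is at most 1 just before $z$ and equals 1 at $z$. Therefore $f(x)=g_i(x)\ge1$.

*Case 2: $p\in\Sigma$.* Constants may now depend on $\Lambda$. Let $y$ be the last point of $[z,x]$ over $\Sigma$, and let $q=\pi y$ and $s=\delta(q)$. By (4), $|e(y)|\le Cs$. Apply Claim 4.2 at $y$ with $w=(x-y)/d$. It gives $\|x-q\|_{q,s}\le C'$ for a constant $C'$.

If $x=y$, then $f(x)\ge g(x)\ge1-Cs$. Otherwise, $(y,x]$ lies over a single $U_i$, and $q\in\overline{U_i}$. By (3) and Lemma 3.1(b), the function $g_i$ is within $Cs$ of 1 both at $q$ and at $q-(x-q)/(bC')$. By convexity, $f(x)=g_i(x)\ge1-Cs$. ∎

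Take the points $p_i\in\Sigma$ from Lemma 3.5. For a large constant $C_2$, define
$$\tau(r)=\sum_iC_2t_i\cdot\mathbf 1\big[\text{the ray }r\text{ meets }p_i+C_2M(p_i,t_i)\big].$$
By Lemma 3.1(a,c), we have $\tau(\pi x)\ge\delta(q)$ whenever $q\in\Sigma$ and $\|x-q\|_{q,\delta(q)}\le C_1$. In particular, $\tau\ge\delta$ on $\Sigma$. By Lemma 3.1(b,f), $\int\tau\le C\int_{\Sigma^+}\delta$.

Let $X=\{x\neq0:f(x)<1-C_1\tau(\pi x)\}$. Then $X\subseteq H$ and $|H\setminus X|\le C\int\tau$. It remains to show that $f\le1$ on $K'=\operatorname{conv}X$.

Suppose not. By Carathéodory's theorem, $f$ exceeds 1 somewhere on a simplex with at most $d+1$ vertices, all in $X$. Scale this simplex toward the origin until the maximum of $f$ on it equals 1. The vertices stay in $X$. Let $z$ attain the maximum, and let $x$ be a vertex whose weight in $z$ is at least $1/(d+1)$. Then $z-(x-z)/d$ lies in the simplex. Claim 4.3 gives $x\notin X$, a contradiction. ∎

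### 4.2 Separate optimization gains little

For disjoint sets $T_i$, we always have $\sum_i\operatorname{opt}(T_i)\le|N\cap\bigcup_iT_i|$. We now prove a converse for the noise that lies well inside these sets.

**Definition 4.1.** A ray $p$ is *$R$-padded* by a family $\{T_i\}$ if $h_R(p)>0$ and $V_R(p,h_R(p))\subseteq T_i$ for some $i$.

**Lemma 4.4 (Locality).** *For every $\gamma>0$, there is $R_0(\gamma)$ such that, for all $R\ge R_0(\gamma)$ and all countable families of disjoint measurable sets $T_i$,*
$$\sum_i\operatorname{opt}(T_i)\ \ge\ \big|\{x\in N_R:\pi x\text{ is }R\text{-padded}\}\big|-\gamma\nu.$$

*Proof.* We may assume that $\nu>0$ and that the family is finite, with indices $i\ge1$. Let $L_i$ be any convex set whose error on $T_i$ is at most that of $K$. It suffices to bound $\sum_i|(A\triangle L_i)\cap T_i|$ from below.

The set $S=\bigcup_i\big((K\triangle L_i)\cap T_i\big)$ has volume at most $2\nu$. Let $\rho=\rho(d)$ be large, and let $\delta\ge h_\rho^S$ be given by Lemma 3.4. Then $\int\delta\le C\nu$. Let $g_i$ be the gauge of $\operatorname{conv}(L_i\cup\{0\})$, and put $\xi=8/b$.

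**Claim 4.5.** *Suppose $\delta(p)\le t<t_0$ and $V_2(p,t)\subseteq T_i$. If $\|y-p\|_{p,t}\le1/b$, then $(1-\xi t)y\in L_i$ and $(1+\xi t)y\notin L_i$. Consequently, $|g_i(y)-g(y)|\le2t$.*

*Proof.* Write $M'=M(p,t)/b$, $y^\pm=(1\pm\xi t)y$, and $W=p+\frac1{4\kappa}M(p,t)\subseteq V_2(p,t)$. The level in $(t,2t]$ exceeds $h^S_\rho(p)$, so
$$|(K\triangle L_i)\cap W|\le2^dv(p,t)/\rho.$$

Both sets $y^\pm+M'$ lie in $W$. Their points have the form $(1\pm\xi t)(p+w)$ with $\|w\|_{p,t}\le\xi/2$. By Lemma 3.1(b), the set $y^-+M'$ is inside $K$, and $y^++M'$ is outside $K$.

For large $\rho$, the set $L_i$ contains more than half of $y^-+M'$. So it contains two opposite points, and hence the center $y^-$. This holds for every admissible $y$, so $L_i\supseteq(1-\xi t)(p+M')$.

Suppose $y^+\in L_i$. Shrink the last set toward $y^+$ by the factor $1/b$. The result is a subset of $L_i\cap(y^++M')$ of volume at least $c\,v(p,t)$. This is impossible for large $\rho$.

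Thus $L_i$ ends between $y^-$ and $y^+$ on the ray through $y$. This gives $|g_i(y)-1|\le t$. Also, $|g(y)-1|\le t$. ∎

*Choosing a cheap seam.* Call $p$ *pure* if $V_2(p,\delta(p))$ lies in a single $T_i$. This must be the set that contains $p$, and it also contains all points of $\partial K$ sufficiently near $p$.

Call $p$ and $q$ *adjacent* if $D_{\max(\delta(p),\delta(q))}(p,q)<3$. Let $\ell(p)$ be the least number of adjacency steps from $p$ to a ray that is not pure. (It may be infinite.) The sets $\{\ell\le r\}$ are open for $r\ge1$.

Let $m=\lceil C/\gamma\rceil$. By averaging, some $r\in\{4,8,\dots,4m\}$ satisfies
$$\int_{\{r-2\le\ell\le r+1\}}\delta\le C\nu/m.$$
Let $U_0=\{\ell<r\}$ and $g_0=g$. For $i\ge1$, let $U_i$ be the relative interior of $\{p\in\partial K\cap T_i:\ell(p)\ge r\}$.

Every ray in $\overline{U_i}$ is pure and belongs to $T_i$, so Claim 4.5 gives (3). Every ray with $\ell>r$ belongs to some $U_i$. Hence $\Sigma^+\subseteq\{r-2\le\ell\le r+1\}$. By Lemma 4.1, the set $H$ is within $C\nu/m$ of a convex set. Since $K$ is a nearest convex set,
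$$|A\triangle H|\ge\nu-\gamma\nu/2.$$

For $i\ge1$, let $Y_i=\{x:\pi x\in U_i,\ |e(x)|<\xi\delta(\pi x)\}\subseteq T_i$, and let $Y=\bigcup_iY_i$. By Claim 4.5, up to null sets, $H$ agrees with $L_i$ on $Y_i$ and with $K$ outside $Y$. Therefore
$$\sum_i|(A\triangle L_i)\cap Y_i|\ge|N\cap Y|-\gamma\nu/2.\tag{5}$$

*Accounting for the padded noise.* Let $x\in N_R$, and suppose $p=\pi x$ is padded by $T_i$. There are three cases.

1. $|e(x)|\ge\xi\delta(p)$. Put $t=|e(x)|/\xi$. If $R\ge2/\xi$, then $V_2(p,t)\subseteq V_R(p,h_R(p))\subseteq T_i$. By Claim 4.5, the sets $L_i$ and $K$ agree at $x$. So $x$ is an error of $L_i$ in $T_i\setminus Y$.

2. $|e(x)|<\xi\delta(p)$ and $\delta(p)\le h_R(p)$. If $R$ is large in terms of $m$, then (2) and Lemma 3.1(a,c) give $V_2(q,\delta(q))\subseteq V_R(p,\delta(p))\subseteq T_i$ for every $q$ within $4m$ steps of $p$. So $\ell(p)>r$, and $x\in Y$.

3. $|e(x)|<\xi\delta(p)$ and $\delta(p)>h_R(p)$. Apply Lemma 3.5 to the set $\{\delta>h_R\}$. All points $x$ of this kind lie in the resulting neighborhoods $V_C(p_j,t_j)$. Since $t_j>h_R(p_j)$, each of these contains noise of volume at most $2^dv(p_j,t_j)/R$. So these points have total volume at most $C\nu/R\le\gamma\nu/2$.

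Adding the errors from the first case to (5) proves the lemma. ∎

### 4.3 A random grid in the space of ellipsoids

**Definition 4.2.** A *window* is a pair consisting of an ellipsoid and a level. Two windows are *$\lambda$-close* if their levels are within a factor $\lambda$ and each ellipsoid lies in the other one dilated by $\lambda$ about its center. A window $(z+E,t)$, with $E$ centered at the origin, *fits* a ray $p$ if
$$|z-p|\le t/2\quad\text{and}\quad E\subseteq M(p,t)\subseteq C_0E.$$
The constant $C_0\ge\sqrt d$ is fixed in Section 5.1.

By John's theorem, every ray has a fitting window at every level. Consider windows that fit $p$ and $q$, at levels $t$ and $s$ within a factor $\lambda$. By Lemma 3.1(a,c), if $D_t(p,q)\le\lambda$, then the windows are $O_\lambda(1)$-close. Conversely, if they are $\lambda$-close, then $D_t(p,q)=O_\lambda(1)$.

**Lemma 4.6 (Rounding).** *For all $\lambda\ge1$ and $\zeta>0$, there is a random map that assigns to each window another window, called its label, with the following properties.*

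- *(a) Every window is $O_{\lambda,\zeta}(1)$-close to its label.*
- *(b) For each window, with probability at least $1-\zeta$, all windows $\lambda$-close to it have the same label.*
- *(c) For every $\lambda'$, the windows $\lambda'$-close to a given one have $O_{\lambda,\zeta,\lambda'}(1)$ distinct labels.*

*Proof.* Each ellipsoid is the image of $B$ under a unique affine map whose linear part is upper triangular with positive diagonal. Write this map as an upper triangular $(d+1)\times(d+1)$ matrix $\varphi$ with last row $(0,\dots,0,1)$. Two ellipsoids are boundedly close exactly when $\varphi^{-1}\varphi'$ and its inverse have bounded entries.

We reduce $\varphi$ by row operations, and write $m$ for the current matrix. Each operation has its own integer period $s$ and its own uniformly random shift $\sigma\in\{0,\dots,s-1\}$, shared by all windows. For $i=d,\dots,1$, do the following.

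- Multiply row $i$ by $2^k$, where $k\in\sigma+s\mathbb Z$ is chosen to bring $\log_2m_{ii}$ into $[0,s)$.
- For $j=i+1,\dots,d+1$ in turn, add $k$ times row $j$ to row $i$, where $k\in\sigma+s\mathbb Z$ is chosen to bring $m_{ij}/m_{jj}$ into $[0,s)$.

Together, these operations multiply $\varphi$ on the left by a matrix $\psi^{-1}$. The ellipsoid of the label is $\psi(B)$. Its level is obtained by rounding $\log_2t$ down to one more randomly shifted progression. The matrix $\psi^{-1}\varphi$ has bounded entries, and its diagonal entries are at least 1. This gives (a).

Now let $\varphi'=\varphi n$, where $n$ and $n^{-1}$ are bounded. As long as the same operations are applied to both, the current matrices are $m$ and $mn$. The quantities being rounded then differ by $\log_2n_{ii}$ or by
$$\frac{(mn)_{ij}}{(mn)_{jj}}-\frac{m_{ij}}{m_{jj}}=\sum_{i\le l<j}\frac{m_{il}\,n_{lj}}{m_{jj}\,n_{jj}}.$$
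All entries of $m$ on the right have already been reduced. So the difference is bounded in terms of the closeness parameter and the earlier periods only.

Choose each period much larger than this bound for closeness $\lambda$. Then the operation is unlikely to separate any $\lambda$-close window from the given one, and a union bound over the operations gives (b). The same computation shows that, among windows of bounded closeness with a common history, the next integer $k$ takes boundedly many values. This gives (c). ∎

We write $W_\ell$ for the ellipsoid of a label $\ell$. Next, we use labels to group rays.

**Definition 4.3.** An *$R'$-stopping rule* assigns to some of the rays $p$ a window that fits $p$, at a level $s(p)\le h_{R'}(p)$. For the other rays, $s(p)=0$. Given a rounding, each ray with $s(p)>0$ gets the label of its window. *Territories* are disjoint sets $T_\ell$, one for each label that occurs, such that
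$$T_\ell\supseteq\{x:\pi x\text{ has label }\ell,\ |e(x)|\le s(\pi x)\}.$$
A ray $p$ is *$R$-covered* if $t=h_R(p)>0$ and $s(q)\ge Rt$ for all $q$ with $D_t(p,q)\le R$.

**Lemma 4.7.** *For all $R,R',\gamma$, the parameters in Lemma 4.6 can be chosen so that the following hold for every $R'$-stopping rule fixed before the rounding is drawn.*

- *(a) The integral of $h_R$ over the rays that are $R$-covered but not $R$-padded by the territories has expectation at most $\gamma\nu$.*
- *(b) For every outcome of the rounding, $\sum_\ell|W_\ell|=O_{R,R',\gamma}(\nu)$, where the sum is over the labels that occur.*

*Proof.* Let $R''=R'R^{2d}$.

(a) Let $p$ be covered, and let $t=h_R(p)$. Suppose some $q$ with $D_t(p,q)\le R$ has $s(q)\ge\Lambda t$. Then $h_{R''}(p)\ge\Lambda h_R(p)$ by Lemma 3.2. By Lemma 3.3, such rays $p$ contribute at most $\gamma\nu/2$ if $\Lambda=\Lambda(R,R',\gamma)$ is large.

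For every other covered ray $p$, the windows of all these rays $q$ are $O_{R,\Lambda}(1)$-close to the window of $p$. With probability at least $1-\zeta$ they share a label, and then $p$ is padded. By Lemma 3.3, we can choose $\zeta=\zeta(R,\gamma)$ so that $\zeta\int h_R\le\gamma\nu/2$.

(b) Pick a ray $p_\ell$ with label $\ell$. Let $t_\ell=s(p_\ell)$ and $\Gamma_\ell=\{q:D_{t_\ell}(p_\ell,q)\le2\}$. By Lemmas 4.6(a) and 3.1(f), we have $|W_\ell|=O(t_\ell\,\mu(\Gamma_\ell))$.

If $q\in\Gamma_\ell$, then $t_\ell\le h_{R''}(q)$ by Lemma 3.2. By Lemma 4.6(c), for each ray $q$ and level $t$, only $O(1)$ labels satisfy $t_\ell=t$ and $q\in\Gamma_\ell$. The levels form a geometric sequence, so $\sum_\ell|W_\ell|=O(\int h_{R''})=O(\nu)$. ∎

### 4.4 Most noise is visible

An algorithm can observe that $A$ is not convex in a region, but it cannot observe that $A$ differs from $K$ there. The next lemma shows that the first kind of information is almost always enough.

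**Lemma 4.8 (Visibility).** *For all $R$ and $\gamma>0$, there is $R^*$ such that $\int_{\{u_{R^*}<h_R\}}h_R\le\gamma\nu$.*

*Proof.* Let $\gamma_1=c\gamma/R^{2d+1}$, $R_1=\max\{R_0(\gamma_1),R^{2d+1}\}$ and $R_2=R_1^{2d+1}$. Consider the stopping rule $s=h_{R_2}$, with windows given by John ellipsoids, and with equality in the definition of territories. By Lemma 3.2, every ray with $h_{R_1}>0$ is $R_1$-covered. By Lemma 4.7(a), we can fix a rounding for which the integral of $h_{R_1}$ over the unpadded rays is at most $\gamma_1\nu$. Below, $O(\cdot)$ may depend on $R$ and $\gamma$, but not on $R^*$.

Apply Lemma 3.3 to $\Pi=\{u_{R^*}<h_R\}$, and let $N'=N\cap\bigcup_iV_R(p_i,t_i)$. It suffices to prove $|N'|\le C\gamma_1\nu$.

Let $x\in N\cap V_R(p_i,t_i)$. By Lemma 3.2, $h_{R_1}(\pi x)\ge Rt_i\ge|e(x)|$. So $x\in N_{R_1}$, the point $x$ lies in some territory $T_\ell$, and $s:=s(\pi x)\ge t_i$. All windows with label $\ell$ are $O(1)$-close to each other. Hence $T_\ell\subseteq V_{R^*}(p_i,s)$ if $R^*$ is large. Since $s\ge t_i>u_{R^*}(p_i)$,
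$$\operatorname{opt}(T_\ell)\le v(p_i,s)/R^*=O(|W_\ell|/R^*).$$

By Lemma 4.7(b), the sum of $\operatorname{opt}(T_\ell)$ over the territories that meet $N'$ is $O(\nu/R^*)$. For large $R^*$, this is at most $\gamma_1\nu$. Apply Lemma 4.4 to these territories. It shows that the part of $N'$ over padded rays has volume at most $2\gamma_1\nu$. The rest of $N'$ has volume at most $C\gamma_1\nu$, by the choice of the rounding. ∎

## 5 Distance Approximation to the Nearest Convex Image

In Sections 5.1 and 5.2, the algorithm is given a polytope $P$ with a constant number of vertices such that
$$\Big(1-\frac{t_0}{8\kappa}\Big)K\subseteq P\subseteq\Big(1+\frac{t_0}{8\kappa}\Big)K.\tag{6}$$

The procedures use two kinds of estimates.

- The first is $\mathsf{Majority}(X)$, for an ellipsoid $X$. It returns a color. If one color occupies at least $7/8$ of $X$, it must return that color.
- The second kind consists of estimates of volumes and of the quantities in Remark 2.2, each to a constant precision relative to a given ellipsoid.

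A repeated request always gets the same answer. We analyze the procedures assuming that all answers meet their guarantees, and we show at the end of Section 5.2 how to ensure this.

### 5.1 Tracking the boundary along a ray

Fix a ray $p$. The algorithm knows its direction, but not the point $p$. Its *state* at level $t$ consists of a point $y_t$ on the ray, a point $z_t$, and a centered ellipsoid $E_t$. The point $z_t$ is $y_t$ rounded to a grid of spacing $t/4d$. The state is *valid* if $|e(y_t)|\le t/4\kappa$ and $E_t\subseteq M(p,t)\subseteq C_0E_t$. In that case, the window $(z_t+E_t,t)$ fits $p$.

At level $t_0$, let $y_{t_0}$ be the point where the ray leaves $P$. By (6), the polytope $\{w:z_{t_0}\pm w\in(1+2t_0)P\}$ lies between $M(p,t_0)$ and $3M(p,t_0)$. Approximating it by an ellipsoid gives a valid state in constant time, provided $C_0$ is large enough in terms of $d$.

Updating $E_t$ takes care. A dilate of $M(p,t)$ around $p$ can contain points of height much larger than $t$, and the noise depth does not control the colors of those points. We filter them out by using the ellipsoids of earlier levels.

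**Definition 5.1.** Let $k_0=k_0(d)\ge30$ be a large constant, and let $\beta_k=(k+k_0)^{-2}$. Let $t=t_02^{-j}$ and $1\le m\le j$. A point $y$ *passes the $m$-filter* at level $t$ if $y\in(1+4t_0)P$ and, for all $k=m,\dots,j$, the call $\mathsf{Majority}(X_k(y))$ returns black, where
$$X_k(y)=(1-2s)\Big(y+\frac{\beta_k}8E_s\Big),\qquad s=2^kt.$$
Let $\rho_k$ be the least power of two above $Ck^{2d}$, for a large constant $C$. The *drift depth* of $p$ is
$$\omega(p)=\sup_{k\ge1}2^{-k}h_{\rho_k}(p).$$

The constants are chosen in this order: $C_0$, then $k_0$, then $t_0$ and the constant in $\rho_k$.

**Lemma 5.1 (Filter).** *Suppose $t>\omega(p)$ and the states at all levels above $t$ are valid. Let $\Omega=p+\lambda M(p,t)$, where $1\le\lambda\le m+k_0$. Call $y\in\Omega$ regular if, for all $k\ge m$,*
$$e(y)\le2^kt\ \Longrightarrow\ e(y+\beta_k(y-p))\le2^kt.$$

- *(a) The irregular points have volume at most $d\lambda^dv(p,t)/(m+k_0-1)$.*
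- *(b) A regular point passes the $m$-filter if $e(y)\le2^mt$, and fails it if $e(y)>2^{m+3}t$.*

*Proof.* (a) Let $\Omega_k=\Omega\cap(1+2^kt)K$. This is a convex set containing $p$. A point that violates the $k$-th condition lies in $\Omega_k$, but not in the copy of $\Omega_k$ shrunk toward $p$ by the factor $1/(1+\beta_k)$. Such points have volume at most $d\beta_k|\Omega|$. Sum over $k\ge m$.

(b) By (6), the test $y\in(1+4t_0)P$ succeeds if $e(y)\le t_0$ and fails if $e(y)>16t_0$. So it suffices to prove two statements for $m\le k\le j$ and $s=2^kt$:

- (i) if $e(y)\le s$, then $\mathsf{Majority}(X_k(y))$ is black;
- (ii) if $8s<e(y)\le16s$, then it is white.

Put $(s',\beta)=(s,\beta_k)$ in case (i), and $(s',\beta)=(16s,\beta_{k+4})$ in case (ii). By regularity, $y+\beta(y-p)\in(1+s')K$. Taking convex combinations of this point with $p+M(p,s')$, we get
$$y+\tfrac\beta2M(p,s')\subseteq(1+s')K.$$
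Let $w\in\frac{\beta_k}8E_s$ and $y'=y+w$. Since $\beta_k\le\frac43\beta$, the whole segment $[y-3w,y+3w]$ has height at most $s'$.

In case (i), this gives $e(y')\le s$, so $X_k(y)\subseteq K$. In case (ii), the identity $y=\frac23y'+\frac13(y-2w)$ gives $e(y')>4s$, so $X_k(y)$ is disjoint from $K$.

It remains to bound the noise in $X_k(y)$. By Lemma 3.1(b), $e(y)\ge-\lambda t\ge-k_0s$. Hence $e(y')\ge2e(y)-e(y-w)\ge-Cs$, and so $|e(y')|\le Cs\le1/2$.

The point $y'+\frac\beta2(y'-p)$ is the midpoint of $y+\beta(y-p)$ and $y+(2+\beta)w$, so its height is at most $s'$. Lemma 3.1(e,a) gives $F_s(\pi y',p)\le C/\beta_k$. Lemma 3.1(d) gives $F_s(p,\pi y')\le\lambda+C$. Thus $X_k(y)\subseteq V_{\rho_k}(p,s)$. Moreover,
$$|X_k(y)|\ge c\beta_k^d\,v(p,s)\ge8v(p,s)/\rho_k.$$
Since $t>\omega(p)$, we have $s>h_{\rho_k}(p)$. So noise occupies less than $1/8$ of $X_k(y)$, which proves (i) and (ii). ∎

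Fix a finite list of centered ellipsoids in $C_0B$ with the following property: for every centered ellipsoid $E'$ with $B/2d\subseteq E'\subseteq C_0B$, some member lies between $E'/2$ and $E'$. The *candidates* at level $t$ are the images of the members under the triangular linear map that takes $B$ to $E_{2t}$.

> **Algorithm 1: Computing the state at level $t$ from the earlier states.**
>
> 1. Let $\sigma=t/16\kappa$ and $y^{(i)}=(1+i\sigma)y_{2t}$ for $i=-12,\dots,12$. Let $y_t$ be the outermost $y^{(i)}$ for which $\mathsf{Majority}(y^{(i)}+E_{2t}/128\kappa)$ is black, or $y_{2t}$ if there is none. Round $y_t$ to get $z_t$.
> 2. Let $G$ be the set of $w\in C_0E_{2t}$ such that both $z_t+w$ and $z_t-w$ pass the 1-filter. For each candidate $E$, estimate $|E\cap G|/|E|$ within $1/8$.
> 3. Let $E$ be a candidate of largest volume among those with estimate at least $3/4$. Set $E_t=c_0E$, where $c_0=c_0(d)$. If there is no such candidate, or if $tB\not\subseteq C_0E_t$, set $E_t=tB$ instead.

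**Lemma 5.2 (Tracking).** *The state is valid at every level $t>\omega(p)$.*

*Proof.* We use induction on the level.

By Lemma 3.1(b), the height on the $i$-th ellipsoid of Step 1 differs from $e(y^{(i)})$ by at most $\sigma$. Each of these ellipsoids lies in $V_C(p,2t)$ and has volume at least $c\,v(p,2t)$. Since $2t>h_{\rho_1}(p)$, the answer is black if $e(y^{(i)})<-\sigma$ and white if $e(y^{(i)})>\sigma$. As $|e(y_{2t})|\le8\sigma$, these heights run from below $-\sigma$ to above $\sigma$, in steps of at most $2\sigma$. Hence $|e(y_t)|\le3\sigma\le t/4\kappa$, and $|z_t-p|\le t/2$.

Write $M=M(p,t)$. We have $E_{2t}/2\subseteq M\subseteq C_0E_{2t}\subseteq2C_0M$. Apply Lemma 5.1 with $m=1$ and $\lambda=2C_0+1$. It shows that
$$M\subseteq G\subseteq17M$$
up to an exceptional set of volume at most $2d\lambda^d|M|/k_0$. Choose $k_0$ so that this is at most $\frac18(2d)^{-d}|M|$.

By John's theorem, some candidate inside $M$ has volume at least $(2d)^{-d}|M|$. Its estimate is at least $3/4$. So the chosen candidate $E$ has volume at least $(2d)^{-d}|M|$, and at least half of $E$ lies in $17M$.

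A symmetric convex set that contains half of $E$ contains $cE$, since otherwise it would lie in a slab that meets less than half of $E$. Thus $c_0E\subseteq M$ for a suitable $c_0$. Also $M\subseteq CE$, since a point of $M$ outside $CE$ would span, together with $c_0E$, a set of volume more than $(2d)^d|E|\ge|M|$.

These two constants do not depend on $C_0$ or $k_0$. Taking $C_0\ge C/c_0$ completes the induction. The fallback in Step 3 is not used, because $tB\subseteq M$. ∎

Next, we define when to stop. The *stopping test with sensitivity $\bar R$* uses the parameters $\lambda=C_0(\kappa+2)\bar R$, $\theta=1/(4\bar R)$, and a sufficiently large $m=m(\bar R)$. It is run at the levels $t\le2^{-m}t_0$. Let $Z$ be the set of points of $z_t+\lambda E_t$ that pass the $m$-filter. The test estimates $\operatorname{opt}(Z)$ within $\theta|E_t|$, and *fires* if the estimate is at least $3\theta|E_t|$.

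A ray *stops* at the first level where the test fires. It stops *on track* if this level exceeds its drift depth.

**Lemma 5.3.** *For every $\bar R$, there is $R'$ such that the following hold.*

- *(a) If $u_{\bar R}(p)>\omega(p)$, then $p$ stops on track, at a level at least $u_{\bar R}(p)$.*
- *(b) If $p$ stops on track at level $t$, then $t\le h_{R'}(p)$.*

*Proof.* Consider a level $t>\omega(p)$ at which the test is run. By Lemmas 5.2 and 3.1(d),
$$V_{\bar R}(p,t)\subseteq z_t+\lambda E_t\subseteq p+(\lambda+1)M(p,t).$$
We apply Lemma 5.1 to the last set.

(a) Let $t=u_{\bar R}(p)$. The test is run at this level because $\nu$ is small. Let $x\in V_{\bar R}(p,t)$ and $q=\pi x$. For $\beta\le1/\bar R$, we have $e(q+\beta(q-p))\le t$, and hence $e(x+\beta(x-p))\le(1+2\kappa\bar R)t$. For large $m$, the point $x$ is therefore regular and passes the filter.

So $Z\supseteq V_{\bar R}(p,t)$, and $\operatorname{opt}(Z)\ge v(p,t)/\bar R\ge4\theta|E_t|$. The test fires at level $t$ unless the ray has stopped earlier.

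(b) We have $|N\cap Z|\ge\operatorname{opt}(Z)\ge2\theta|E_t|$. For large $m$, the irregular points have volume at most $\theta|E_t|$. A regular point of $Z$ has height between $-(\lambda+1)t$ and $2^{m+3}t$. By regularity and Lemma 3.1(a,d,e), it lies in $V_{R'}(p,t)$ for a large $R'=R'(\bar R)$. Thus
$$|N\cap V_{R'}(p,t)|\ge\theta|E_t|\ge v(p,t)/R'.\qquad∎$$

### 5.2 Recoloring a point

> **Algorithm 2: $\mathsf{Color}(x)$.** All calls share one rounding from Lemma 4.6.
>
> For $t=t_0,t_0/2,t_0/4,\dots$:
>
> 1. Compute the state at level $t$ on the ray through $x$.
> 2. If $|x|>(1+4t)|y_t|$, return white. If $|x|<(1-4t)|y_t|$, return black.
> 3. If the stopping test fires, let $\ell$ be the label of $(z_t+E_t,t)$. Return black if $x\in L_\ell$, and white otherwise.

We now define $L_\ell$. Let $T_\ell$ be the set of points whose run ends in Step 3 with label $\ell$. Such a point is within $Ct$ of $z_t$, and $tB\subseteq C_0E_t$ always holds. So $T_\ell$ lies in a constant dilate of $W_\ell$.

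To test membership in $T_\ell$, run Algorithm 2 only until it computes a label, and give up once the level is too small to have label $\ell$. This does not require any of the sets $L_\ell$. By Remark 2.2, for any constant $\beta>0$ we can therefore compute a polytope $L_\ell$ with
$$|(A\triangle L_\ell)\cap T_\ell|\le\operatorname{opt}(T_\ell)+\beta|W_\ell|.\tag{7}$$

Let $H$ be the set of points that Algorithm 2 colors black.

**Lemma 5.4.** *Let $\gamma,\zeta\in(0,1)$ and $R\ge R_0(\gamma)$. There are $R^+\ge R$ and parameters for Algorithm 2 such that, with probability at least $1-\zeta$ over the rounding,*
$$\nu-|N_{R^+}\setminus N_R|-C\gamma\nu\ \le\ |A\triangle H|\ \le\ \nu+C\gamma\nu.$$

*Proof.* Define
$$\bar\omega(p)=\max\Big\{Rh_R(p),\ 2\sup_{k\ge1}2^{-k}h_{\rho_kR^{2d}}(p)\Big\}\ \ge\ 2\omega(p).$$

**Claim 5.5.** *There is $R^*=R^*(R,\gamma)$ such that $\int_{\{u_{R^*}<\bar\omega\}}\bar\omega\le\gamma\nu$.*

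*Proof.* The numbers $\rho_k$ grow polynomially. By Lemma 3.3, there is $k_1=k_1(R,\gamma)$ such that the function $\tau=2\sum_{k>k_1}2^{-k}h_{\rho_kR^{2d}}$ has integral at most $\gamma\nu/2$. By Lemma 3.2, $\bar\omega\le\max\{h_{R_1},\tau\}$ for some $R_1=R_1(R,\gamma)$. Apply Lemma 4.8 to $R_1$ and $\gamma/2$. ∎

Call $p$ *visible* if $u_{R^*}(p)\ge\bar\omega(p)$. We choose the remaining parameters as follows.

- The sensitivity is $\bar R=R^*R^{2d}$, and $R'$ is given by Lemma 5.3. The rays that stop on track form an $R'$-stopping rule, which does not depend on the rounding.
- The rounding is given by Lemma 4.7, with parameters $R$, $R'$ and $\gamma\zeta$.
- The constant $\beta$ is so small that $\beta\sum_\ell|W_\ell|\le\gamma\nu$, using Lemma 4.7(b).

Here and below, $\ell$ ranges over the labels of rays that stop on track. Let $T=\bigcup_\ell T_\ell$.

Consider Step 2 at a valid level $t$. If it returns a color, then this is the color of $x$ in $K$, and $|e(x)|>t$. If it does not, then $|e(x)|\le6t$. In particular, the sets $T_\ell$ are territories in the sense of Definition 4.3.

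**Claim 5.6.** *Every visible ray $p$ with $h_R(p)>0$ is $R$-covered.*

*Proof.* Let $t=h_R(p)$ and $D_t(p,q)\le R$. Since $u_{R^*}(p)\ge\bar\omega(p)\ge Rt$, Lemma 3.2 gives $u_{\bar R}(q)\ge\bar\omega(p)$.

For each $k$, either $h_{\rho_k}(q)<t$, or Lemma 3.2 gives $h_{\rho_k}(q)\le h_{\rho_kR^{2d}}(p)$. Hence $\omega(q)\le\bar\omega(p)/2<u_{\bar R}(q)$. By Lemma 5.3(a), the ray $q$ stops on track at a level at least $Rt$. ∎

Let $X=\{x:\pi x\text{ is not visible},\ |e(x)|\le6\bar\omega(\pi x)\}$. By Claim 5.5, $|X|\le C\gamma\nu$.

For $x\notin X$, the run of $\mathsf{Color}(x)$ uses only levels above $\omega(\pi x)$. This is clear if $\omega(\pi x)=0$. Otherwise, if $\pi x$ is visible, then it stops on track by Lemma 5.3(a). If $\pi x$ is not visible, then the last level above $\omega(\pi x)$ is at most $\bar\omega(\pi x)$, and the run ends there at the latest.

Thus $H$ agrees with $K$ almost everywhere outside $X\cup T$, and with $L_\ell$ on $T_\ell$. By (7),
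$$\Big|\,|A\triangle H|-|N\setminus T|-\sum_\ell\operatorname{opt}(T_\ell)\Big|\le C\gamma\nu.\tag{8}$$
Since $\sum_\ell\operatorname{opt}(T_\ell)\le|N\cap T|$, the upper bound of the lemma follows.

For the lower bound, note that by Claim 5.6 almost every point of $N_R\setminus X$ lies over a covered ray. By Lemma 4.7(a) and Markov's inequality, with probability at least $1-\zeta$, the part of $N_R$ over covered but unpadded rays has volume at most $C\gamma\nu$. Lemma 4.4 then gives
$$\sum_\ell\operatorname{opt}(T_\ell)\ge|N_R|-C\gamma\nu.$$

Finally, let $R^+=8^{2d}\max\{R,R'\}$. By Lemmas 5.3(b) and 3.2, every $x\in T\setminus X$ satisfies $|e(x)|\le6h_{R'}(\pi x)\le h_{R^+}(\pi x)$. Therefore
$$|N\setminus T|\ge\nu-|N_{R^+}|-|X|.$$
Substituting the last two inequalities into (8) completes the proof. ∎

**Query and time complexity of Algorithm 2.** Each distinct request is answered with fresh samples the first time it is made, and the answer is stored in a trie. For the analysis, we may imagine that all samples are drawn in advance. Fix a constant failure probability $\zeta$.

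Consider a call to $\mathsf{Majority}(X)$. Let $k\ge1$ be the least integer such that the matrix of $X$ and its inverse have entries of absolute value at most $2^k$. Shrink $X$ slightly and round its matrix to multiples of $c2^{-k}$. This yields an ellipsoid $X'\subseteq X$ with $|X'|\ge|X|/2$. Return the majority color of $O(k)$ random points of $X'$, stored under the key $(k,X')$. A color that occupies $7/8$ of $X$ occupies $3/4$ of $X'$, and there are $2^{O(k)}$ keys for each $k$. By Chernoff and union bounds, the guarantee holds for all ellipsoids simultaneously with probability $1-\zeta/2$.

Every other request at level $t_02^{-j}$ is determined by the history of the pairs $(z_t,E_t)$, or by a label. The points $z_t$ lie on grids in a bounded region, and each $E_t$ is one of constantly many options given $E_{2t}$. So there are $2^{O((j+1)^2)}$ possible requests. With $\mathrm{poly}(j+1)$ samples for each, all answers meet their guarantees with probability $1-\zeta/2$.

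All ellipsoids used at this level have $k=O(j+1)$. Computing $L_\ell$ tracks other rays for at most $j+O(1)$ levels. Hence a run that ends at level $t_02^{-j}$ takes $\mathrm{poly}(j+1)$ queries and time.

The points that survive Step 2 at level $t$ occupy length $O(t)$ on each ray, within a bounded region. This is true whether or not the states are valid. So the points whose run goes beyond level $t_02^{-j}$ have volume $O(2^{-j})$. Consequently, **on a uniformly random point of any fixed set of volume at least $|B|$, Algorithm 2 has constant expected cost.**

### 5.3 Wrapping up: proofs of Theorem 1.1 and Corollary 1.2

It remains to handle images whose distance is comparable to their volume, and to find $P$.

**Lemma 5.7.** *Fix $\beta>0$, and suppose $|A|>0$ is known within a factor 2. With $O_\beta(1/|A|)$ queries and time, one can find a polytope $P\subseteq[0,1]^d$ with $O_\beta(1)$ vertices and a number $\Delta_0$ such that, with probability $0.95$,*
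$$|A\triangle P|\le\operatorname{dist}(A)+\beta|A|\quad\text{and}\quad\big|\Delta_0-|A\triangle P|\big|\le\beta|A|.$$

*Proof.* Collect $m$ uniformly random black points by rejection sampling. Let $K$ be a nearest convex set, and let $P'\subseteq K$ be the convex hull of the collected points that lie in $K$. Then
$$|A\triangle P'|\le\operatorname{dist}(A)+|(A\cap K)\setminus P'|.$$

The empty set is convex, so $|K|\le2|A|$. If $|K|=0$, the last term vanishes. Otherwise, enclose $K$ in a parallelepiped of volume at most $C|A|$, and divide it into $n^d$ cells. A point of $(A\cap K)\setminus P'$ lies either in a cell with no collected point of $K$, or in a cell that meets both $P'$ and its complement. Cells of the first kind contribute at most $|A|n^d/m$ in expectation. Cells of the second kind contribute at most $C|A|/n$. Choose $n$, and then $m$, so that the total is at most $\beta|A|/2$ with probability $0.99$.

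Now consider the convex hulls $Q$ of all $2^m$ subsets of the collected points. By Chebyshev's inequality, $O_\beta(1/|A|)$ fresh samples estimate every $|A\triangle Q|$ within $c\beta\max\{|A\triangle Q|,|A|\}$ with probability $0.99$. Return the hull with the smallest estimate, together with that estimate. ∎

Let $\gamma=c\eta$, $J=\lceil1/\gamma\rceil$ and $\zeta=1/(100J)$. Define $R^{(1)}=R_0(\gamma)$ and $R^{(i+1)}=(R^{(i)})^+$, using Lemma 5.4. After that, choose $\beta=\beta(d,\eta)$ sufficiently small.

> **Algorithm 3: Distance approximation to convexity.**
>
> 1. Using $O(1/(\eta\epsilon))$ samples, either conclude that $|A|\le\eta\epsilon$ and return 0, or conclude that $|A|\ge\eta\epsilon/4$ and find $\hat a$ within a factor 2 of $|A|$.
> 2. Obtain $P$ and $\Delta_0$ from Lemma 5.7. If $\Delta_0\ge8\beta\hat a/\eta$, return $\Delta_0$.
> 3. Using a largest simplex in $P$, find affine coordinates in which $2B\subseteq P\subseteq\frac\kappa2B$.
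> 4. For $i=1,\dots,J$, let $H_i$ be the set defined by Algorithm 2 in these coordinates, with the parameters for $R^{(i)}$. Estimate the volume of $A\triangle H_i$ in the original coordinates from $O(1/\epsilon)$ uniformly random points of $[-1,2]^d$.
> 5. Return the largest of the $J$ estimates.

**Analysis of Algorithm 3.** Assume that Steps 1 and 2 succeed. If Step 1 returns, the answer is correct because $\operatorname{dist}(A)\le|A|$. If Step 2 returns, then $|\Delta_0-\operatorname{dist}(A)|\le2\beta|A|$ and $\operatorname{dist}(A)\ge2\beta|A|/\eta$, so the answer is again correct.

Otherwise, both $|A\triangle P|$ and $|A\triangle K|$ are at most $C\beta|A|/\eta$. In the new coordinates, $\nu$ and $|K\triangle P|$ are therefore at most $C\beta/\eta$.

For every fixed $\xi\in(0,1/2)$ and small enough $\beta$, this forces $(1-\xi)P\subseteq K\subseteq(1+\xi)P$. Indeed, a point of $(1-\xi)P$ is the center of a ball of radius $2\xi$ in $P$. More than half of this ball lies in $K$, so its center does too. In particular, $B\subseteq K$. A point of $K$ outside $(1+\xi)P$ would span, together with $B$, a set with volume $\Omega_\xi(1)$ outside $P$.

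Thus the normalized setting and (6) hold. Moreover, $\nu$ is small enough for all $J$ applications of Lemma 5.4, because $\beta$ was chosen last.

The sets $N_{R^{(i+1)}}\setminus N_{R^{(i)}}$ are disjoint subsets of $N$. So one of them has volume at most $\gamma\nu$. By Lemma 5.4, with probability at least $1-2J\zeta=0.98$,
$$\Big|\max_i|A\triangle H_i|-\nu\Big|\le C\gamma\nu.$$
This relative bound is unaffected by the change of coordinates.

Each $H_i$ lies in $P$ dilated by $1+4t_0$ about a point of $P$, and hence in $[-1,2]^d$. By Chebyshev's inequality, $O(J/(\gamma^2\epsilon))$ samples for each $i$ estimate all $J$ volumes within $\gamma\max(\operatorname{dist}(A),\epsilon)$ with probability $0.99$. With a small enough constant in $\gamma=c\eta$, the output has the required accuracy.

**Query and time complexity.** Steps 1–3 take $O(1/\epsilon)$ queries and time. Step 4 makes $O(1/\epsilon)$ calls to Algorithm 2. Their inputs are uniform in a set that contains $K$, so each call has constant expected cost. Halt the algorithm if it exceeds a large constant times $1/\epsilon$ steps. By Markov's inequality, this adds at most $0.01$ to the failure probability, and the total remains below $1/3$. Together with Remark 2.1, this proves Theorem 1.1. ∎

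*Proof of Corollary 1.2.* We may assume $\eta<1$. For the upper bound, run Algorithm 3 with parameters $\epsilon_2$ and $\eta/8$, and compare its output with $(\epsilon_1+\epsilon_2)/2$.

The lower bound is the standard one. Let $A$ consist of the points whose first coordinate lies in $[r,r+\epsilon_2]\cup[r+\frac12,r+\frac12+\epsilon_2]$, where $r$ is uniform in $[0,\frac14]$. On each line through the cube parallel to the first axis, a convex set either misses one of the two slabs or contains the gap between them. So $\operatorname{dist}(A)\ge\epsilon_2$. Any fixed query is black with probability at most $8\epsilon_2$. Hence $\Omega(1/\epsilon_2)$ queries are needed to distinguish $A$ from the all-white image. ∎

## References

- [AFM17] S. Arya, G. D. da Fonseca, D. M. Mount. Optimal approximate polytope membership. SODA 2017.
- [Bak94] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
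- [BL88] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- [BMR19] P. Berman, M. Murzabulatov, S. Raskhodnikova. The power and limitations of uniform samples in testing properties of figures. *Algorithmica*, 2019.
- [BMR22] P. Berman, M. Murzabulatov, S. Raskhodnikova. Tolerant testers of image properties. *ACM Trans. Algorithms*, 2022. arXiv:1503.01363.
- [CDNSW24] X. Chen, A. De, S. Nadimpalli, R. A. Servedio, E. Waingarten. Lower bounds for convexity testing. arXiv:2410.17958.
- [Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- [EGR25] T. Eden, L. Glinskih, S. Raskhodnikova. Fast agnostic learners in the plane. arXiv:2510.18057.
- [ELR70] G. Ewald, D. G. Larman, C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.
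- [HKNO09] A. Hassidim, J. A. Kelner, H. N. Nguyen, K. Onak. Local graph partitions for approximation and testing. FOCS 2009.
- [HM85] D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.
- [HY22] N. Harms, Y. Yoshida. Downsampling for testing and learning in product distributions. ICALP 2022. arXiv:2007.07449.
- [Mac52] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.*, 1952.
- [PRR06] M. Parnas, D. Ron, R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.
- [Ras03] S. Raskhodnikova. Approximate testing of visual properties. RANDOM 2003.
- [RV04] L. Rademacher, S. Vempala. Testing geometric convexity. FSTTCS 2004.
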